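# SOLVING SPARSE SYSTEMS OF POSITIVE MIXED VOLUME TO SMALL BACKWARD ERROR IN EXPECTED POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized algorithm is defined and analyzed for $N$ Laurent polynomial equations in $N$ complex unknowns. The supports are arbitrary, subject only to positive mixed volume. The exponents and the Gaussian rational coefficients are written in binary. For every such system the algorithm finds, in logarithmic coordinates, a point of relative backward error at most $\varepsilon$. Its expected bit complexity is polynomial in the input length and in $\lg(1/\varepsilon)$.

The starting point is supplied by a rapidly convergent walk on mixed cells. The walk also gives a fully polynomial randomized approximation scheme for the mixed volume of $N$ lattice polytopes in $\mathbb R^N$ given by their vertices.

## 1. INTRODUCTION

Traub and Woźniakowski [77] study iterations of high order in which every step calls for a zero of a polynomial system. They obtain this zero by Newton steps, and note that the radius of convergence is thereby reduced. Here we ask what it costs to solve a polynomial system when no starting approximation is given.

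By Bernstein's theorem, a generic system with prescribed monomials has a zero with nonzero coordinates exactly when the mixed volume of its Newton polytopes is positive. We show that under this condition alone, an exact zero of a system whose coefficients have relative error at most $\varepsilon$ can be found in expected time polynomial in the input length and $\lg(1/\varepsilon)$. The expectation is over the random choices of the algorithm only. The degrees may be exponentially large, and no condition number enters. If the system has the full number of simple zeros, we also approximate a true zero, at a cost polynomial in the logarithm of a given bound on their condition.

For dense systems, average polynomial cost is known from the work on Smale's 17th problem; see Beltrán and Pardo [09], Bürgisser and Cucker [11] and Lairez [17]. Bürgisser, Cucker and Lairez [20] treat certain random systems of low evaluation cost. The closest work on sparse systems is that of Malajovich [16, 20, 25], whose bounds depend polynomially on condition numbers or on the condition length of a path. Problem A of Malajovich [16] asks for one zero of a random sparse system in average time polynomial in the number of terms. Our bound also counts the bits of the exponents, but it holds for every input. Aldi, Gharibian and Rudolph [24] have proposed the multihomogeneous special case as an intractable search problem.

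Dyer, Gritzmann and Hufnagel [98] studied the approximation of mixed volumes and gave schemes for special cases. The best polynomial-time result known to us for $N$ arbitrary bodies is the factor $e^N$ of Gurvits [09]. For lattice polytopes given by vertices we obtain the factor $1+\beta$, with high probability, in time polynomial in the input length and $1/\beta$.

Several ideas are borrowed. Starting from a mixed cell is due to Huber and Sturmfels [95], and following cells as the lift moves to Jensen [16]. Reading the Alexandrov–Fenchel inequality as a spectral gap goes back to Hilbert; for graphs attached to polytopes see Shenfeld and van Handel [22]. Annealing with learned weights follows Jerrum, Sinclair and Vigoda [04]. Deforming a product of equations is the regeneration of Hauenstein, Sommese and Wampler [11]. For one unknown, step lengths were related to branch points by Shub and Smale [85] and by Kim, Martens and Sutherland [09].

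Section 2 defines numbers which balance the equations against each other. Convergence of the walk is proved in Section 3 and its complexity is bounded in Section 4. Section 5 analyzes continuation by an iteration of high order. The theorems on solving systems are in Section 6.

## 2. SPARSE SYSTEMS AND BALANCING NUMBERS

We write the unknowns as $e^{z_1},\dots,e^{z_N}$ and consider

$$f_j(z)=\sum_{a\in A_j}c_{ja}e^{a\cdot z}=0,\qquad j=1,\dots,N. \tag{2.1}$$

Here $A_j\subset\mathbb Z^N$ is finite and the $c_{ja}$ are nonzero Gaussian rationals. Zeros are counted modulo $2\pi\mathrm i\mathbb Z^N$. Let $L$ be the binary length of the input. We seek $z$ such that

$$|f_j(z)|\le\varepsilon\sum_{a\in A_j}|c_{ja}e^{a\cdot z}|,\qquad j=1,\dots,N. \tag{2.2}$$

Equivalently, $z$ is an exact zero after each coefficient is changed by a relative amount at most $\varepsilon$. The letter $C$ denotes absolute constants, "poly" denotes polynomial bounds, and $\lg$ is the logarithm to base 2.

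The mixed volume $\operatorname{MV}(K_1,\dots,K_N)$ is the coefficient of $t_1\cdots t_N$ in $\operatorname{vol}(\sum t_jK_j)$. It is symmetric, multilinear, monotone and translation invariant. Put $K_j=\operatorname{conv}A_j$ and $V=\operatorname{MV}(K_1,\dots,K_N)$. Then $V$ is an integer of size at most $2^{\operatorname{poly}(L)}$. We use the following known facts.

**(A)** The system has at most $V$ isolated zeros, and for generic coefficients it has exactly $V$ zeros, all simple. If it has $V>0$ simple zeros, it has no others (Bernstein [75]).

**(B)** For generic coefficients, the equations with $j\ne l$ define a smooth curve. Its Euler characteristic is minus the mixed volume obtained on replacing $K_l$ by $\sum_{j\ne l}K_j$ (Khovanskii [78]).

**(C)** $V>0$ if and only if there are pairs $E_j\subset A_j$ whose $N$ differences are linearly independent. Matroid intersection decides this and finds the pairs in polynomial time (Dyer, Gritzmann and Hufnagel [98]).

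**(D)** Fix all but two arguments of a mixed volume. This gives a symmetric bilinear form $Q$ on differences of support functions. If $h_0$ is a support function with $Q(h_0,h_0)>0$, then $Q(h,h_0)=0$ implies $Q(h,h)\le0$. This is the Alexandrov–Fenchel inequality (Schneider [14, Chapter 7]).

**Definition 2.1**

Let $V>0$. Let $R_{ji}V$ be the mixed volume obtained on replacing $K_i$ by $K_j$, so that $R_{jj}=1$. The *balancing numbers* are $b_j=\sum_iR_{ji}\ge1$. ■

We use the same notation for any $N$ polytopes with positive mixed volume.

**Lemma 2.1**

$$R_{kj}\,b_j\le2b_k\qquad\text{for all } j,k. \tag{2.3}$$

**Proof**

We recall Fenchel's inequality for convex bodies,

$$Q(X,X)\,Q(Y,Z)\le2\,Q(X,Y)\,Q(X,Z).$$

To verify it, we may assume $Q(X,X)=1$. Write $Y=yX+Y'$ and $Z=zX+Z'$ with $Y',Z'$ orthogonal to $X$. By (D), $-Q$ is positive semidefinite on the orthogonal complement of $X$. Since $Q(Y,Y)\ge0$, we have $-Q(Y',Y')\le y^2$, and similarly for $Z'$. Cauchy–Schwarz gives $Q(Y,Z)\le2yz$.

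For $i\ne j$, fix the polytopes other than $K_i,K_j$ and take $X=K_j$, $Y=K_i$, $Z=K_k$. We get $R_{ji}R_{kj}\le2R_{ki}$. This also holds for $i=j$. Now sum over $i$. ■

## 3. CONVERGENCE OF A WALK ON MIXED CELLS

We need slightly more general data. To each index $j$ belong two finite subsets of $\mathbb R^N$, called *blocks*. In this section $K_j$ is the sum of their convex hulls, and $V>0$. A block may be a single point, so the setting of Section 2 is included. Points of different blocks are regarded as distinct, and $M$ is their total number.

A *lift* $w\in\mathbb R^M$ assigns a number to each point. At $x\in\mathbb R^N$, the *gap* of $a$ is the amount by which $a\cdot x+w_a$ falls short of the maximum over its block. Points with gap zero are *active*. A block with $k$ active points has $k-1$ *ties*, namely the linear equations between one active point and the others.

For almost every $w$, the gradients of the ties at any $x$ are independent. Indeed, a dependence would force one of finitely many nontrivial linear relations on $w$.

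A *cell* of $w$ is a point $x$ at which every index has a tie. There are then exactly $N$ ties. Let $D(x)$ be the absolute determinant of their gradients.

Let $F_j(x)$ be the sum, over the blocks of index $j$, of the convex hulls of the active points. The polytopes $\sum t_jF_j(x)$ form the regular mixed subdivision of $\sum t_jK_j$ (Huber and Sturmfels [95]). Comparing volumes gives

$$\sum_{x\text{ a cell of }w}D(x)=V. \tag{3.1}$$

Fix *scales* $\eta_1,\dots,\eta_N>0$. A *random lift* has independent centered Gaussian entries, with standard deviation $\eta_j$ at the points of index $j$. Let $\pi$ be the law of $(w,x)$, where $w$ is a random lift and its cell $x$ is chosen with probability $D(x)/V$.

Let $w,w'$ be independent random lifts. Let $\xi$ range over the square $|\xi_1|+|\xi_2|=1$. Consider the set of $(x,\xi)$ such that every index has a tie at $x$ for the lift $\xi_1w+\xi_2w'$.

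We describe this set over the side $\xi=(1-\tau,\tau)$; the other sides are alike. There the point $a$ defines an affine function of $(x,\tau)$ with gradient $\hat a=(a,w'_a-w_a)$. Given $w'-w$, the vector $w$ still has a density. So almost surely the ties at every $(x,\tau)$ have independent gradients in $\mathbb R^{N+1}$. The set is therefore a graph with the following parts.

- The *corner nodes* are the cells of $\pm w$ and $\pm w'$. Each meets two edges.
- The *interior nodes* have $N+1$ ties. Each meets three or four edges.
- Along an edge there are $N$ ties, one for each index. On an unbounded edge $\xi$ is constant.

Let a bounded edge $e$ have ends $p,p'$ and tie gradients $\hat u_1,\dots,\hat u_N$. Define its *conductance* $\kappa_e>0$, in the coordinates $(x,\tau)$, by

$$|\det(\hat u_1,\dots,\hat u_N,y)|=\kappa_e\,|y\cdot(p'-p)|\qquad\text{for all }y\in\mathbb R^{N+1}. \tag{3.2}$$

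Unbounded edges have conductance zero. Put $\mu(p)=2D$ at corner nodes and $\mu(p)=0$ at interior nodes. By (3.1), $\mu$ has total mass $8V$.

**Lemma 3.1**

If $\varphi$ is a real function on the nodes and $\sum\mu(p)\varphi(p)=0$, then

$$\sum_p\mu(p)\varphi(p)^2\le\mathcal E(\varphi):=\sum_{e=pp'}\kappa_e\,(\varphi(p)-\varphi(p'))^2. \tag{3.3}$$

**Proof**

Let $P_j\subset\mathbb R^{N+2}$ be formed like $K_j$ from the points $(a,w_a,w'_a)$. Put $Q(h,g)=\operatorname{MV}(h,g,P_1,\dots,P_N)$. The function $h_0(x,\xi)=|\xi_1|+|\xi_2|$ is the support function of $P_0=\{0\}\times[-1,1]^2$.

We define a positively homogeneous function $h$ with $h(p)=\varphi(p)$ at the nodes. It is linear on the cone over each bounded edge. It equals $\varphi(p)h_0$ on the cone over an unbounded edge ending at $p$. It is zero on edges without ends and on the subspace $\xi=0$. By triangulating, extend $h$ to a continuous piecewise linear function on $\mathbb R^{N+2}$. Such a function is a difference of support functions of polytopes.

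Write $P^r$ for the face of $P$ in direction $r$. The facet formula for mixed volumes (Schneider [14, Section 5.1]), applied twice, gives

$$Q(h,g)=\sum_{|r|=1}g(r)\sum_{|y|=1,\ y\perp r}\omega(r,y)\,h'(r;y). \tag{3.4}$$

Here $h'(r;y)$ is the directional derivative, and $\omega(r,y)$ is the $N$-dimensional mixed volume of the faces $(P_j^r)^y$.

We take $g=h$ or $g=h_0$, so directions $r$ with $\xi=0$ contribute nothing. For the other directions, $\omega(r,y)\ne0$ only if $y$ points along the cone over an edge. In that case $\omega$ is the volume spanned by the $N$ tie gradients in $\mathbb R^{N+2}$. Inside such a cone the terms for $y$ and $-y$ cancel. Thus only $r=p/|p|$, with $p$ a node, can contribute.

A bounded edge $pp'$ contributes at $p$ the amount

$$g(p)\,\frac{\omega}{|p\wedge p'|}\Big(\varphi(p')-\frac{p\cdot p'}{|p|^2}\varphi(p)\Big).$$

The tie gradients are orthogonal to $p$ and $p'$. Hence their determinant with $\nabla h_0$ and any vector $y$ is $\pm\omega\,y\cdot(p'-p)/|p\wedge p'|$. The coordinates $(x,\tau,h_0)$ are unimodular, so comparison with (3.2) gives $\omega/|p\wedge p'|=\kappa_e$. An unbounded edge contributes a fixed multiple of $g(p)\varphi(p)$. Therefore

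$$Q(h,g)=\sum_pg(p)\Big(\mu'(p)\varphi(p)+\sum_{e=pp'}\kappa_e(\varphi(p')-\varphi(p))\Big),$$

where $\mu'(p)$ does not depend on $\varphi$.

Taking $\varphi=1$ shows that $|p|\,\mu'(p)=\operatorname{MV}(P_0^r,P_1^r,\dots,P_N^r)$. At an interior node $P_0^r$ is a point, so $\mu'(p)=0$. At a corner node it is a segment of length 2, and the other $N$ faces are segments too. The cross product of these $N+1$ segments is parallel to $p$, and its nonzero $\xi$-coordinate is $\pm2D$. Hence $\mu'=\mu$.

We conclude that $Q(h_0,h_0)=8V$, that $Q(h,h_0)=\sum\mu\varphi=0$, and that $Q(h,h)=\sum\mu\varphi^2-\mathcal E(\varphi)$. Now (D) gives (3.3). ■

**Definition 3.1**

One *step* from $(w,x)$ is performed as follows. Draw a new random lift $w'$ and start at the corner node $(x,(1,0))$. At a node $p$, either traverse an incident edge $e$ or stop, with probabilities proportional to $\kappa_e$ and $\mu(p)$. On stopping at $(x',\xi)$, return $(\xi_1w+\xi_2w',x')$. ■

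The neighbors of a node are found by linear algebra and a ratio test. The whole graph is never constructed.

**Theorem 3.1**

The step is reversible with respect to $\pi$. Its norm on the functions of mean zero in $L^2(\pi)$ is at most $3/4$. If $(w,x)$ has law $\pi$, then, given $w$ and $w'$, the expected number of traversals of $e$ is at most $\kappa_e/V$.

**Proof**

Fix $w,w'$ and discard the components without corner nodes. For a function $\psi$ on the corner nodes, let $\varphi=J\psi$ be the expected value of $\psi$ at the stopping node. Then $(\Delta+\mu)\varphi=\mu\psi$, where $\Delta$ is the matrix of the form $\mathcal E$. So $J$ is self-adjoint and positive semidefinite on $L^2(\mu)$, and it fixes constants.

If $\psi$ has mean zero, so has $\varphi$, and Lemma 3.1 gives

$$\langle\varphi,\psi\rangle_\mu=\mathcal E(\varphi)+\|\varphi\|_\mu^2\ge2\|\varphi\|_\mu^2 .$$

Thus $J$ has norm at most $1/2$ on such functions.

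Let $P$ be the operator of one step and let $\bar\mu=\mu/8V$. The substitution $(w,w')\mapsto(w',-w)$ preserves the law and permutes the corners cyclically. Hence $\langle\chi,P\psi\rangle_\pi=\mathbb E\langle\chi,J\psi\rangle_{\bar\mu}$. So $P$ is self-adjoint and positive semidefinite, and

$$\langle\psi,P\psi\rangle_\pi\le\tfrac12\|\psi\|_\pi^2+\tfrac12\,\mathbb E(\bar\mu\psi)^2 .$$

Suppose $\pi\psi=0$. Then $\bar\mu\psi$ is the average of two independent centered variables, one depending on $w$ and one on $w'$. Each has variance at most $\|\psi\|_\pi^2$. This gives the bound $3/4$.

Finally, if the initial measure is $\mu$, the expected number of visits to $p$ is $\mu(p)+\sum_{e\ni p}\kappa_e$, since this solves the balance equations. Then $e$ is traversed $2\kappa_e$ times in expectation. The actual initial measure is at most $\mu/2V$. ■

## 4. COMPLEXITY OF THE WALK

Theorem 3.1 holds for all scales, but the cost of a step depends on them. We assign this cost to the indices, so that an expensive step shows which scale is too small.

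An interior node $p$ has *index* $j$ if $j$ has two ties there. Let $m(p)$ be the absolute determinant of its $N+1$ tie gradients, and let its *size* be $\sigma(p)=m(p)/\eta_j$. A corner node has size $D$ and, by convention, index 1. Each bounded edge is *charged* to its end of larger size, and to the index of that end. Equal sizes are resolved by a fixed rule.

**Lemma 4.1**

Let $(w,x)$ have law $\pi$ and let $\Lambda\ge M$.

(i) The probability that one step makes more than $T$ traversals of edges charged to $j$ is at most

$$2^{-\Lambda}+\frac{C\Lambda^4}{T}\sum_iR_{ji}\frac{\eta_i}{\eta_j}. \tag{4.1}$$

(ii) The probability that some inactive point has a gap at $x$ smaller than $\vartheta$ times its scale is at most $2^{-\Lambda}+C\Lambda^3\vartheta$.

**Proof**

By symmetry it suffices to consider one side of the square. The *margins* of a node are the gaps of its inactive points, each divided by its scale, together with those of $\tau$ and $1-\tau$ which are nonzero.

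Let $e=pp'$. If $p$ is interior, one point becomes active at $p$, and we take for $y$ in (3.2) the gradient of its gap. If $p$ is a corner, we take the gradient of $\tau$. In both cases $\kappa_e$ equals $\sigma(p)$ divided by a margin of $p'$. If $e$ is charged to $p'$, then $\sigma(p)\le\sigma(p')$. So the conductance charged to $p'$ is at most

$$4\,\sigma(p')\sum_{\text{margins }d\text{ of }p'}1/d. \tag{4.2}$$

*The sizes.* Form $\hat K_i\subset\mathbb R^{N+1}$ from the points $\hat a$. In the mixed subdivision of $\sum t_i\hat K_i$, an interior node of index $j$ corresponds to a polytope of volume $m\,t_j\prod t_i$ or half of that. Comparing coefficients, the sum of $m$ over these nodes is at most $\operatorname{MV}(\hat K_1,\dots,\hat K_N,\hat K_j)$.

The polytope $\hat K_i$ lies in the sum of $K_i\times\{0\}$ and a vertical segment of expected length at most $CM\eta_i$. Expand by multilinearity. Only terms with exactly one vertical segment survive. Including the corner nodes by (3.1), we get

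$$\mathbb E\sum_{p\text{ of index }j}\sigma(p)\le CMV\sum_iR_{ji}\frac{\eta_i}{\eta_j}. \tag{4.3}$$

*The margins.* There are at most $2^M$ possible active sets. The active set of a node determines its position and size from the lifts of the active points alone.

For an interior node, eliminate $x$ from the ties by cofactors. This gives $\xi_1\ell(w)+\xi_2\ell(w')=0$, where $\ell$ is a nonzero linear form depending only on the active set. Moreover $m=|\ell(w)|+|\ell(w')|$. The vector $(\ell(w),\ell(w'))$ is an isotropic Gaussian.

For an inactive point $a$ of scale $\eta$, condition on the lifts of all other points. The gap of $a$ is then $y-Y$, where $y$ is fixed and $Y=(1-\tau)w_a+\tau w'_a$. The standard deviation $s$ of $Y$ is at least $\eta/\sqrt2$.

Put $\Lambda'=C\Lambda$. Let $\mathcal G$ be the event that all margins of all nodes are at least $2^{-\Lambda'}$, and that each $(w_a,w'_a)$ has norm at most $\Lambda'$ times its scale. The preceding descriptions and a union bound give $\Pr\mathcal G\ge1-2^{-\Lambda}$.

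Under the conditioning above, the only remaining requirement for the node to exist is $Y<y$. On $\mathcal G$ we have $Y\ge-\Lambda's$. By the Gaussian Mills inequality, the density of $Y$ on $[-\Lambda's,y]$ is at most $(1+\Lambda')s^{-1}\Pr(Y<y)$. Separating the gaps below and above $\eta$, we obtain

$$\mathbb E\Big[1_{\mathcal G}\,1_{Y<y}\,\frac{\eta}{y-Y}\Big]\le C\Lambda^2\Pr(Y<y). \tag{4.4}$$

It remains to treat $\tau$ and $1-\tau$. Give each interior node of index $j$ the weight $(\ell(w)^2+\ell(w')^2)^{1/2}$, which is within a factor $\sqrt2$ of $m$. A rotation of the pair $(w,w')$ preserves its law and these weights, and rotates the directions $\xi$ of the nodes. The expected weight is therefore uniform in the direction of $\xi$. Integrating over $2^{-\Lambda'}\le\tau\le1-2^{-\Lambda'}$ gives

$$\mathbb E\Big[1_{\mathcal G}\sum_p m(p)\Big(\frac1\tau+\frac1{1-\tau}\Big)\Big]\le C\Lambda\,\mathbb E\sum_pm(p). \tag{4.5}$$

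By (4.2)–(4.5), the expected conductance charged to $j$ on $\mathcal G$ is at most $C\Lambda^4V\sum_iR_{ji}\eta_i/\eta_j$. Theorem 3.1 and Markov's inequality give (i). Part (ii) follows from (4.4) at corner nodes, (3.1) and Markov's inequality. ■

We return to the supports $A_j$, with $V$ and $b_j$ as in Section 2.

**Theorem 4.1**

Let $V>0$ and $0<\beta<1$. Let integers $\eta_j^0$ with $1\le\eta_j^0\le b_j$ be given; the choice $\eta_j^0=1$ is always allowed. In time $\operatorname{poly}(L,1/\beta)$, and with probability at least $1-\beta$, one can find

(i) a number $\tilde V$ with $|\tilde V-V|\le\beta V$;

(ii) scales with $\eta_j^0\le\eta_j\le4b_j$, and a sampling procedure of cost $\operatorname{poly}(L,1/\beta)$ whose output is within total variation $\beta$ of the law $\pi$ for these scales.

In (ii) the lift is delivered to any prescribed polynomial number of bits.

**Proof**

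*Stages.* Choose pairs $E_j$ by (C), and let $D_0\ge1$ be the absolute determinant of their differences. Put $M=\sum(|A_j|+2)$ and $\rho=1+1/(6NM)$. At stage $s=-S,\dots,S$, the blocks of index $j$ are $E_j$ and $\rho^sA_j$. Denote the mixed volume and balancing numbers at that stage by $V^s$ and $b_j^s$.

By monotonicity, these quantities change by a factor at most $\rho^N$ between stages. Since $E_j\subset A_j$, a polynomially large $S$ ensures that

$$D_0\le V^{-S}\le(1+\beta/10)D_0,\qquad V\le\rho^{-SN}V^S\le(1+\beta/10)V,\qquad b_j/2\le b_j^S\le2b_j. \tag{4.6}$$

All $b_j^s$ are at most $2^{\operatorname{poly}}$. Put $\beta'=\beta/(CS)$.

We keep a table of scales $\eta_j^s\ge1$, whose entries change by a factor at most $\rho^N$ between stages. Let $\pi_s$ be the corresponding laws. Initially $\eta_j^s=\max(1,\eta_j^0\rho^{-N(S-s)})$, so that

$$\eta_j^s\le2b_j^s\qquad\text{for all }j,s. \tag{4.7}$$

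*Runs.* A run begins at stage $-S$ with a random lift and the cell whose ties are the pairs $E_j$. This law has density at most 2 with respect to $\pi_{-S}$. At each stage the run makes $\lceil C\lg(1/\beta')\rceil$ steps.

To pass to the next stage, multiply the lifts of the second blocks by $\rho$. Then multiply $x$ and all lifts by $\rho^{-N-1}$. This maps cells bijectively to cells. Each resulting standard deviation is between $\rho^{-2N-1}$ and 1 times the one required at the new stage. Hence the image of $\pi_s$ has density at most $\rho^{(2N+1)M+N}\le2$ with respect to $\pi_{s+1}$.

So a passage at most doubles the squared $L^2$ norm of the current density. By Theorem 3.1 and induction, this squared norm is always at most 4. At the end of each stage it is at most 2, and the law is within $\beta'$ of $\pi_s$.

*Correcting the table.* We abort a run as soon as one step makes more than $T$ traversals charged to one index. If this occurs for index $j$ at stage $s$, we set

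$$\eta_j^{s'}\leftarrow\max\big(\eta_j^{s'},\ 2\eta_j^s\rho^{-N|s-s'|}\big)\qquad\text{for all }s',$$

and begin a new, independent run.

Call the correction *proper* if $\eta_j^s\le b_j^s$ beforehand. A proper correction preserves (4.7) and doubles an entry. So there can be at most $U=\operatorname{poly}$ corrections before the first improper one.

Suppose (4.7) holds and $\eta_j^s>b_j^s$. By Lemma 2.1, the sum in (4.1) is then at most $4N$. By Cauchy–Schwarz and the bound on the density, a given step causes this improper correction with probability at most

$$2\big(2^{-\Lambda}+CN\Lambda^4/T\big)^{1/2}. \tag{4.8}$$

We accept a table once it survives $W=\lceil\ln((U+1)/\beta')/\beta'\rceil$ consecutive runs. We try at most $U+1$ tables. The probability of accepting a table whose abort probability exceeds $\beta'$ is at most $\beta'$.

The total number of steps has a polynomial bound which does not involve $T$ or $\Lambda$. By (4.8) we can choose $\Lambda$, and then $T$, polynomially large so that an improper correction occurs with probability at most $\beta'$. Thus, except with probability $2\beta'$, we accept a table which satisfies (4.7) and has abort probability at most $\beta'$.

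*Outputs.* New runs with this table sample each $\pi_s$ to within $2\beta'$. At the last stage all ties lie in the second blocks, except with probability $\beta/10$, by (4.6). Deleting the first blocks and rescaling $x$ proves (ii).

Let $k(x)$ be the number of ties in second blocks. By (3.1),

$$V^s/V^{s+1}=\mathbb E_{\pi_{s+1}}\rho^{-k(x)}.$$

The variable lies in $[1/2,1]$. By Hoeffding's inequality, polynomially many runs estimate all these ratios to within $3\beta'$, except with probability $\beta'$. Their product and (4.6) give (i).

*Precision.* Points and scales are rationals of polynomial length. Every lift used is a rational rescaling of one of the Gaussian vectors drawn. Nodes, sizes and conductances are ratios of polynomials of bounded degree in these vectors, and all comparisons are signs of such polynomials.

There are at most $2^{\operatorname{poly}}$ of these polynomials, with coefficients of polynomial length. Except with exponentially small probability, all those which are not identically zero have modulus between $2^{-\operatorname{poly}}$ and $2^{\operatorname{poly}}$. We may therefore round the random numbers to polynomially many bits and compute in rational arithmetic. The decisions agree with those of the exact process except with exponentially small probability. ■

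## 5. CONVERGENCE AND COMPLEXITY OF HIGH ORDER CONTINUATION

Let $g=(g_1,\dots,g_N)$ have the form (2.1), with complex coefficients which may vanish. Define

$$\nu_j(z)=\max_a|e^{a\cdot z}|,\qquad\delta(z)=\frac{|\det g'(z)|}{\prod_j\nu_j(z)},$$

where $a$ ranges over the exponents of $g_j$. Newton iteration is always applied to the normalized equations $e^{-a_j\cdot z}g_j(z)=0$. Here $a_j$ is an exponent with $|e^{a_j\cdot z}|\ge\nu_j(z)/e$ at the starting point. In the next two lemmas, $H\ge2$ bounds $N$, the number of terms and the norms of the exponents.

**Lemma 5.1**

Let the coefficients have modulus at most $H$. Let $\alpha$ be a zero with $\delta(\alpha)\ge\gamma$, where $0<\gamma\le1$. Put $\Gamma=\gamma H^{-CN}$. Then

(i) $\|\operatorname{Re}\alpha\|\le H^{CN}(1+\ln(1/\gamma))$.

(ii) If $\|z-\alpha\|\le\Gamma$, then $\max_j|g_j(z)|/\nu_j(z)\ge\Gamma\|z-\alpha\|$, and Newton iteration from $z$ converges quadratically to $\alpha$.

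(iii) If the coefficients change by at most $\vartheta\Gamma^2$, where $\vartheta\le1/4$, the new system has exactly one zero within $\Gamma$ of $\alpha$. This zero lies within $\vartheta\Gamma$ of $\alpha$ and has $\delta\ge\gamma/2$.

**Proof**

Normalize by exponents $a_j$ which attain $\nu_j(\alpha)$. The Jacobian determinant of the normalized system is

$$\sum_{u_1,\dots,u_N}\det(u_1,\dots,u_N)\prod_jc_{j,a_j+u_j}\,e^{u_j\cdot z}. \tag{5.1}$$

At $\alpha$ it has modulus $\delta(\alpha)$, and every $|e^{u_j\cdot\alpha}|$ is at most 1. Hence some independent integer vectors $u_j$ satisfy $|\operatorname{Re}u_j\cdot\alpha|\le\ln(H^{CN}/\gamma)$. Cramer's rule gives (i).

Within distance $1/H$ of $\alpha$, the first two derivatives of any of the permitted normalized systems are bounded by $H^C$. The inverse Jacobian at $\alpha$ has norm at most $H^{CN}/\gamma$. With a sufficiently large constant in $\Gamma$, Taylor's formula and the Newton–Kantorovich theorem give (ii) and (iii). ■

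**Lemma 5.2**

Let the coefficients be independent, and let those at the vertices of the Newton polytopes have densities at most $H$. Consider the event that all coefficients have modulus at most $H$ and some zero has $\delta\le\gamma$. Its probability is at most $H^{CN}\gamma^{3/2}$.

**Proof**

Choose a vertex $a_j$ of each polytope; there are at most $H^N$ choices. Let $\Omega$ be the set of $z$ with $\operatorname{Im}z\in[0,2\pi)^N$ at which these vertices attain the $\nu_j$. Condition on the other coefficients.

The normalized system reads $\Phi(z)=-(c_{j,a_j})_j$, where $\det\Phi'$ is (5.1). By the area formula, the image of $\{z\in\Omega:|\det\Phi'|\le\gamma\}$ has measure at most

$$\int_{\Omega,\ |\det\Phi'|\le\gamma}|\det\Phi'|^2\ \le\ \gamma^{3/2}\int_\Omega|\det\Phi'|^{1/2}.$$

Bound the square root of (5.1) termwise. On $\Omega$ we have $\operatorname{Re}u_j\cdot z\le0$. So for independent $u_j$,

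$$\int_\Omega\prod_j|e^{u_j\cdot z}|^{1/2}\le\frac{(4\pi)^N}{|\det(u_1,\dots,u_N)|}.$$

The measure is thus at most $H^{CN}\gamma^{3/2}$. The vector $(c_{j,a_j})_j$ has density at most $H^N$, and the lemma follows. ■

Call a sum of the form (2.1) *$H$-random* if its coefficients are independent with densities at most $H$. We now replace equation $l$, denoted $p$, by a new equation $q$, and keep the $g_j$ with $j\ne l$. We speak of the $p$-system and the $q$-system.

**Theorem 5.1**

Assume the following.

(a) The sums $p$, $q$, $g_j$ are independent and have at most $M$ terms in all. The $g_j$ and $q$ are $H$-random. The sum $p$ is either $H$-random or the product of two independent, identically distributed $H$-random sums.

(b) $H\ge M$ bounds the norms of the exponents. With probability at least $1-\beta$ it bounds all coefficients, including those of the factors of $p$.

(c) The sums $p$ and $q$ have the same Newton polytope. The polytopes of the system have mixed volume $V>0$ and satisfy $R_{jl}\le16$ for all $j$.

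(d) Given all these sums, $\alpha$ is a uniformly distributed zero of the $p$-system.

Then there is a random zero $\alpha'$ of the $q$-system which, given that system, is uniformly distributed. From $\operatorname{poly}(M,\lg H,1/\beta)$ bits of $\alpha$, and access to the coefficients, one can compute $k$ bits of $\alpha'$ in time $\operatorname{poly}(M,\lg H,1/\beta,k)$. The probability of failure is at most $C\beta$.

**Proof**

By (A), both systems almost surely have exactly $V$ zeros, all simple, and have no zero in common. For a product we apply (A) to each factor; the two sets of zeros are almost surely disjoint.

Choose $\theta$ uniformly in $[0,2\pi)$. We follow the zero $z(t)$ of

$$p+e^{t+\mathrm i\theta}q=0,\qquad g_j=0\quad(j\ne l) \tag{5.2}$$

from $z(-\infty)=\alpha$ to $\alpha'=z(+\infty)$.

*Special points.* Let $\mathcal C$ be the smooth curve $g_j=0$, $j\ne l$, and put $\zeta=-p/q$. Let $\mathcal C'$ be the union of the components on which $\zeta$ is not constant. Let $\bar{\mathcal C}$ be the smooth compactification of $\mathcal C'$.

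The map $\zeta:\bar{\mathcal C}\to\mathbb P^1$ has degree $V$. Indeed, it has $V$ simple zeros, and by (A) a generic fiber has at most $V$ points.

Call a point of $\bar{\mathcal C}$ *special* if it is a ramification point, or lies outside $\mathcal C'$, or is an isolated solution of $e^{u\cdot z}=1$. In the last case $u$ is a nonzero difference of two exponents of one equation in (5.2). For each $u$ there are at most $16V$ such solutions, by (A), monotonicity and (c).

Every component of $\mathcal C$ has at least two punctures, and hence nonpositive Euler characteristic. So (B) and (c) give $-\chi(\mathcal C')\le-\chi(\mathcal C)\le16NV$. Let $e_y$ be the ramification index at $y$. The Riemann–Hurwitz formula says that $\sum_y(e_y-1)$ plus the number of punctures equals $2V-\chi(\mathcal C')$. Therefore

$$\sum_{y\text{ special}}e_y\le4V+32NV+16M^2V\le CM^2V. \tag{5.3}$$

Almost surely the ray $\zeta=e^{t+\mathrm i\theta}$ misses the images of all special points. Continuation along it is then a bijection between the two sets of zeros. This proves that $\alpha'$ is uniform.

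*The ends.* By Lemma 5.2, except with probability $C\beta$, all zeros of both systems have $\delta\ge2^{-\operatorname{poly}}$. In the product case, the value of $\delta$ at a zero of one factor is multiplied by the normalized modulus of the other factor. That modulus is below $\gamma$ with probability at most $CH\gamma^2$, and we take a union bound over the $V$ zeros.

By Lemma 5.1(iii) there is $Z=\operatorname{poly}$, $Z\ge1$, such that Newton iteration leads from $\alpha$ to $z(-Z)$, and from $z(Z)$ to $\alpha'$. At the second end we first divide the moving equation by $e^{t+\mathrm i\theta}$. It remains to cross $[-Z,Z]$. On this interval and within distance 1 of it, all coefficients are at most $2^{\operatorname{poly}}$.

*Radii of convergence.* Let $r(t)\le1$ be the largest radius for which $z$ continues holomorphically to the complex disc about $t$ without meeting a special point. This function is 1-Lipschitz.

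If $r(t)<1$, the lift of some radius of that disc ends at a special point $y$. Then $r(t)=|t+\mathrm i\theta-\ln\zeta(y)|$ for the nearest value of the logarithm. For given $t$ and $y$, at most $e_y$ of the $V$ branches can end at $y$ in this way.

We average over the branches and over $\theta$. The integral of $1/|s|$ over the unit disc is $2\pi$, so (5.3) gives

$$\mathbb E\int_{-Z}^Z\frac{dt}{r(t)}\le2Z+CM^2. \tag{5.4}$$

Except with probability $\beta$, the integral is at most $T=(2Z+CM^2)/\beta$. The Lipschitz property then also gives $r(t)\ge e^{-T}$ on $[-Z,Z]$.

*Taylor coefficients.* Fix $t_0$ and write $z(t)=\sum_kz_k(t-t_0)^k$. Choose normalizing exponents $a_j$ at $z_0$. For each difference $u=a-a_j$ within an equation, put $d_u=-\operatorname{Re}u\cdot z_0\ge-1$.

On the disc of radius $r=r(t_0)$, the function $e^{u\cdot z(t)}$ is constant or omits 0 and 1. We use Schottky's theorem in the form of Ahlfors [38]: a holomorphic function $\psi$ omitting 0 and 1 on a disc satisfies $\ln|\psi|\le3(7+\ln^+|\psi(\text{center})|)$ on the concentric disc of half the radius. Thus $\operatorname{Re}u\cdot z(t)\le24$ there. Carathéodory's inequality gives

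$$|u\cdot z_k|\le2(24+d_u)(2/r)^k\le46(2+d_u)(2/r)^k,\qquad k\ge1. \tag{5.5}$$

*The Jacobian on the path.* Let $2\gamma$ be smaller than the lower bound for $\delta$ at $t=-Z$. Suppose that $\delta$ reaches $\gamma$ somewhere on $[-Z,Z]$.

Until it first does so, Lemma 5.1(i) bounds all $d_u$ by $2^{\operatorname{poly}}\ln(1/\gamma)$. The integer vectors $u$ span $\mathbb R^N$. So (5.5) and $r\ge e^{-T}$ give $\|z'(t)\|\le2^{\operatorname{poly}}\ln(1/\gamma)$. Also, $\delta$ is $2^{\operatorname{poly}}$-Lipschitz in $(z,t)$. It follows that $\delta\le2\gamma$ on an interval of length at least $2^{-\operatorname{poly}}\gamma/\ln(1/\gamma)$. None of these polynomials depends on $\gamma$.

On the other hand, apply Lemma 5.2 at each $t$, conditionally on $p$ and $\theta$. On the event in (b), the set of $t\in[-Z,Z]$ at which some zero has $\delta\le2\gamma$ has expected measure at most $2^{\operatorname{poly}}\gamma^{3/2}$.

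Outside the exceptional events already counted, our supposition therefore has probability at most $2^{\operatorname{poly}}\gamma^{1/2}\ln(1/\gamma)$. Fix $\gamma=2^{-\operatorname{poly}}$ so that this is below $\beta$. We may now assume that Lemma 5.1 applies along all of $[-Z,Z]$, with one radius $\Gamma=2^{-\operatorname{poly}}$.

*The iteration.* At $t_0$ compute the Taylor polynomial $\tilde z$ of $z$ of degree $n$. Try $h=1/2,1/4,\dots$ until it is verified that

$$\sum_{k=1}^n|u\cdot z_k|(2h)^k\le2+d_u\qquad\text{for all }u. \tag{5.6}$$

Then move to $t_1=\min(t_0+h,Z)$ and apply Newton iteration to $\tilde z(t_1)$.

By (5.5), every $h\le r(t_0)/400$ passes this test with a factor 2 to spare. Hence $h\ge r(t_0)/800$, whatever $n$ is. Each move but the last covers at least $\ln(1+1/800)$ of the integral in (5.4). So there are at most $CT$ moves, and each needs at most $CT$ trials.

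By (5.6), $\operatorname{Re}u\cdot\tilde z(t)\le2$ for complex $t$ with $|t-t_0|\le2h$. The normalized residuals of (5.2) at $\tilde z(t)$ are thus at most $2^{\operatorname{poly}}$ on that disc, independently of $n$. They vanish to order $n+1$ at $t_0$. By Schwarz's lemma they are at most $2^{\operatorname{poly}-n}$ for $|t-t_0|\le h$. Choose $n=\operatorname{poly}$ so that this is below $\Gamma^2/4$.

The distance $\|\tilde z(t)-z(t)\|$ is continuous on $[t_0,t_1]$ and is zero at $t_0$. By Lemma 5.1(ii) it takes no value in $(\Gamma/4,\Gamma]$. Hence it is at most $\Gamma/4$ at $t_1$, and Newton iteration converges to $z(t_1)$.

*Precision.* The path has norm at most $2^{\operatorname{poly}}$, so the normalized terms can be evaluated to polynomially many bits in polynomial time. Newton iteration supplies $z_0$ to any such precision.

The $z_k$ are found by solving the implicit equation in power series; see Brent and Kung [78]. Each is a rational function of the normalized terms, of polynomial degree, whose denominator is a power of the Jacobian determinant. On a neighborhood of radius $2^{-\operatorname{poly}}$ of these data, $z_k$ is bounded by $2^{k\operatorname{poly}}$. By Cauchy's estimate, polynomially many bits suffice throughout. ■

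**Remark 5.1**

The polynomial $\tilde z$ interpolates a local inverse of $\ln\zeta$. Each move is therefore an inverse interpolatory step followed by Newton steps. In the proof the order $n$ grows with the logarithm of the condition, while the number of moves is governed by (5.4). This is consistent with the optimality of Newton iteration in Traub and Woźniakowski [77], which concerns iteration near a simple zero. ■

## 6. GLOBAL COMPLEXITY THEOREMS

For the system (2.1), the ratios $R_{jl}$ may be exponentially large, and Theorem 5.1 does not apply directly. We dilate the supports by different factors so that the ratios become bounded, and then remove the differences by doubling.

**Theorem 6.1**

There is a randomized algorithm with the following property. For every system (2.1) with $V>0$ and every $\varepsilon=2^{-k}$, $k\ge1$, it returns a Gaussian rational vector $z$ satisfying (2.2). Its expected number of bit operations is $\operatorname{poly}(L,\lg(1/\varepsilon))$.

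**Proof**

We describe an attempt of polynomial cost which, with probability at least $1/2$, satisfies (2.2) with $\varepsilon/2$ in place of $\varepsilon$. The relative residuals can be computed to within $\varepsilon/8$ in polynomial time. So we may cut off each attempt at its time bound, accept it if all computed residuals are at most $3\varepsilon/4$, and otherwise repeat.

*Balancing.* Apply (C) and Theorem 4.1(i) to the mixed volumes $R_{ji}V$. With probability at least $0.99$ we obtain powers of two $\hat b_j\ge1$ such that $b_j/4\le\hat b_j\le b_j$. Put $B=\max_j\hat b_j$.

Equation $j$ will have support $k_jA_j$, where the *level* $k_j$ is a power of two. Initially $k_j=B/\hat b_j$. By Lemma 2.1, the ratios of Definition 2.1 for the polytopes $k_jK_j$ satisfy

$$R_{jl}\frac{k_j}{k_l}\le8\,\frac{k_j\hat b_j}{k_l\hat b_l}. \tag{6.1}$$

*The starting system.* Apply Theorem 4.1(ii) with $\eta_j^0=\hat b_j$ and $\beta=0.01$. Then $\hat b_j\le\eta_j\le16\hat b_j$. We condition on these scales. At the cost of the stated errors, we treat the sample $(w,x)$ as having law $\pi$.

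Let $G$ be a polynomially large number, fixed below. With independent uniform phases $\theta_a$, put

$$g_j(z)=\sum_{a\in A_j}\exp\big(Gw_a/\hat b_j+\mathrm i\theta_a\big)\,e^{k_ja\cdot z}. \tag{6.2}$$

At $\operatorname{Re}z=Gx/B$, the term $a$ has logarithmic modulus $G(a\cdot x+w_a)/\hat b_j$. Translate $z$ by $Gx/B$ and divide each equation by the common modulus of its two tied terms. By Lemma 4.1(ii), with probability at least $0.99$ all other coefficients are now at most $\exp(-G/\operatorname{poly}(L))$. Call such a cell *good*.

The tied terms form a binomial system with $D'=D(x)\prod k_j$ zeros. They have real part zero and $\delta=D'\ge1$. Taking logarithms, they are the solutions of $Uz=v+2\pi\mathrm i m$ with $m\in\mathbb Z^N$, where $U$ is an integer matrix and $|\det U|=D'$. Choosing $m$ uniformly in $\{0,\dots,D'-1\}^N$ selects one of them uniformly.

For this binomial system, the radius $\Gamma$ of Lemma 5.1 is $2^{-\operatorname{poly}(L)}$ and does not depend on $G$. Fix $G=\operatorname{poly}(L)$ so large that Lemma 5.1(iii) applies to the omitted terms at every good cell. Newton iteration then leads from the binomial zero to a zero of (6.2).

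Different binomial zeros of one good cell lead to different zeros. So do different good cells, since at the resulting zero the tied terms are the two largest in each equation. Given (6.2), every zero is therefore selected with probability at most $1/(V\prod k_j)$. This is the reciprocal of the number of zeros. So, up to total variation $0.01$, we hold a uniformly distributed zero of (6.2).

*Doubling.* Call a sum distributed as in (6.2), with any level in place of $k_j$, a *standard sum* of index $j$. Let $\tilde f_j$ be obtained from $f_j$ by multiplying the coefficients by independent uniform points of the disc $|c-1|\le\varepsilon/8$. All these sums are $H$-random with $H=2^{\operatorname{poly}}$. Except with exponentially small probability, $H$ also bounds their coefficients and those of the products below.

At first all equations are *unfinished*. Repeatedly choose an unfinished index $l$ with least $k_l\hat b_l$, and proceed as follows.

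1. If $k_l<B$, let $p=g_lg_l^*$, where $g_l^*$ is a new standard sum of level $k_l$. Let $q$ be a new standard sum of level $2k_l$. Continue from $p$ to $q$, replace $g_l$ by $q$, and double $k_l$.
2. If $k_l=B$, let $p=g_l$ and $q(z)=\tilde f_l(Bz)$. Continue from $p$ to $q$, replace $g_l$ by $q$, and declare $l$ finished.

We check the assumptions of Theorem 5.1. Assumptions (a) and (b) hold by construction, and $p$ and $q$ have the same Newton polytope.

The numbers $k_j\hat b_j$ are initially equal. The rule for choosing $l$ keeps all of them at most twice the least unfinished one. So (6.1) gives (c).

For (d), assume by induction that the current zero is uniform given the current system. This is (d) in case 2. In case 1, the two factors are identically distributed and each accounts for half of the zeros of the $p$-system. Interchanging them does not change $p$. Hence, given $p$ and the other sums, the current zero is uniform among all zeros of the $p$-system. Theorem 5.1 then completes the induction.

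There are at most $N(1+\lg B)=\operatorname{poly}(L)$ continuations. We take $\beta$ in Theorem 5.1 inverse polynomial and so small that all of them succeed with probability at least $0.99$.

We end with a zero $\alpha$ of $\tilde f(Bz)$, known to any polynomial precision. The point $B\alpha$ satisfies (2.2) with $\varepsilon/8$. The relative residuals are $2^{\operatorname{poly}(L)}$-Lipschitz in $z$, so a rounding to polynomially many bits satisfies (2.2) with $\varepsilon/2$. The failure probabilities add up to less than $1/2$. ■

**Theorem 6.2**

Suppose that (2.1) has $V>0$ simple zeros, and that a number $0<\gamma\le1$ is given with $\delta\ge\gamma$ at each of them. Then a point within distance $\varepsilon$ of a zero, from which Newton iteration converges quadratically, can be found in expected time $\operatorname{poly}(L,\lg(1/\gamma),\lg(1/\varepsilon))$.

**Proof**

Let $H$ and $\Gamma$ be as in Lemma 5.1. Apply Theorem 6.1 with backward error at most $\varepsilon\Gamma^2/(4H)$. The output is an exact zero of a system whose coefficients differ from those of $f$ by at most $\varepsilon\Gamma^2/4$.

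By Lemma 5.1(iii), that system has $V$ distinct simple zeros, each within $\varepsilon\Gamma/4$ of a zero of $f$. By (A) it has no others. Now apply Lemma 5.1(ii). ■

**Remark 6.1**

If some listed coefficients vanish, replace them by small nonzero numbers. Provided the listed supports have positive mixed volume, Theorem 6.1 then gives $|f_j(z)|\le\varepsilon\nu_j(z)$ for all $j$. After dehomogenization, this covers homogeneous and multihomogeneous systems of positive Bézout number with all their monomials listed. ■

**Remark 6.2**

We have not optimized the polynomial bounds, and their degrees are large. For systems with fewer than $V$ simple zeros, only the backward error (2.2) is proved. We do not know whether the randomization can be removed. ■
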